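# Asymptotically optimal local bandwidths for deconvolution kernel density estimation with ordinary smooth errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of a local bandwidth for the deconvolution kernel density estimator when the errors are ordinary smooth with known distribution. We construct an empirical bias selector whose fitting window is chosen from the data. Consider a bounded target density whose bias has the usual leading term almost everywhere, and a compact interval on which the observations have positive density. If a maximal function of the bias lies in $L^p(\log L)^\gamma$, the mean integrated squared error of the selector on that interval equals that of the best deterministic bandwidth function up to $o(n^{-\gamma})$. Here $n^{-\gamma}$ is the usual rate for the kernel and $p=2-2\gamma$. The weight $\log^\gamma$ cannot be weakened, whatever estimator is used. For some densities covered by the result, the selector beats every deterministic global bandwidth by a power of $n$.

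**Keywords:** data-driven bandwidth; EBBS; false discovery rate; measurement errors; oracle risk; spatial adaptation; zero-bias bandwidth.

## 1 Introduction

The kernel estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990) recovers a density $f_X$ from observations blurred by additive errors. Achilleos and Delaigle (2012) proposed letting its bandwidth vary with the point $x$, and adapted for this purpose the empirical bias bandwidth selector (EBBS) of Ruppert (1997). Their simulations show large gains over a global bandwidth. Their theory concerns one ingredient of the method, the estimator of the leading bias coefficient. For a kernel of order $k$, errors of ordinary smoothness $\beta>1$, a density with $k+3$ derivatives and a deterministic fitting window, it gives the rate $n^{-2/(2\beta+2k+5)}$. It does not describe the selected bandwidth or the risk of the final estimator.

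Risk bounds are available for local rules of Lepski's type; see Goldenshluger (1999), Comte and Lacour (2013) and Lepski and Willer (2019). The last of these is the closest result known to us. It is nonasymptotic and multivariate, and it bounds the risk by the best pointwise compromise between a multiple of the bias and a multiple of $(\log n)^{1/2}$ standard deviations. For a fixed smooth density this bound exceeds the risk of the ideal local bandwidth by a power of $\log n$.

Without measurement errors, asymptotically optimal local bandwidths for smooth densities go back to Woodroofe (1970); see also Hall (1993) and Fan et al. (1996). For spatially inhomogeneous curves, Lepski et al. (1997) and Gijbels and Mammen (1998) obtain rates of convergence, but not the constant of the ideal bandwidth. Devroye and Lugosi (2000) show that, in $L_1$, the ideal variable bandwidth cannot be imitated uniformly over all densities.

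We give a selector which attains the integrated risk of the ideal local bandwidth on a compact interval, with leading constant one, for ordinary smooth errors and bounded densities. Besides mild regularity conditions, it requires an integrability condition on the bias, and we show that this condition is sharp. The density need not have $k$ derivatives everywhere, and the benchmark includes the bandwidths at which the bias vanishes exactly. The same selector is optimal at individual points where the usual bias–variance balance applies. For the densities considered by Achilleos and Delaigle (2012), it also improves their rate for the bias coefficient.

Section 2 sets out the model and the benchmark. Section 3 defines the selector and states the theorems. Section 4 gives examples and a comparison with global bandwidths, and section 5 concludes. The proofs are in the appendix.

## 2 Model and estimators

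We observe independent copies $W_1,\dots,W_n$ of $W=X+U$, where $X$ and $U$ are independent and the density $f_U$ is known. Write $\phi_g(t)=\int e^{ity}g(y)\,dy$ and $\phi_U=\phi_{f_U}$. Given a kernel $K$, the deconvolution estimator is
$$
\hat f_X(x;h)=\frac1n\sum_{i=1}^nL_h(x-W_i),\qquad L_h(y)=\frac1{2\pi}\int e^{-ity}\frac{\phi_K(ht)}{\phi_U(t)}\,dt .
$$
Its bias is $b(x;h)=\int K(u)f_X(x-hu)\,du-f_X(x)$, and $\mathrm{MSE}(x;h)$ denotes its mean squared error.

Fix a compact interval $J$. For a data-driven bandwidth function $\hat h$, put
$$
\mathrm{MSE}(x;\hat h)=E\big[\hat f_X\{x;\hat h(x)\}-f_X(x)\big]^2,\qquad \mathrm{MISE}(\hat h)=\int_J\mathrm{MSE}(x;\hat h)\,dx .
$$
Our benchmark is the infimum of this risk over deterministic bandwidth functions,
$$
\mathrm{MISE}^*=\int_J\inf_{h>0}\mathrm{MSE}(x;h)\,dx .
$$
A minimiser of $\mathrm{MSE}(x;\cdot)$ is denoted by $h_{\rm MSE}(x)$.

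Let $k\ge2$ be the order of $K$, so that $\int K=1$, the moments of orders $1,\dots,k-1$ vanish, and $\mu_{K,k}=\int u^kK(u)\,du\neq0$. We call $x$ *regular* if the finite limit $B(x)=\lim_{h\to0}h^{-k}b(x;h)$ exists. For bounded $f_X$ this happens whenever $f_X^{(k)}(x)$ exists, and then $B(x)=\mu_{K,k}f_X^{(k)}(x)/k!$.

**Condition A:**

(A1) $\phi_U$ is continuously differentiable and has no zeros. For some $\beta>0$ and $c>0$, $t^\beta|\phi_U(t)|\to c$ and $\phi_U'(t)/\phi_U(t)\to0$ as $t\to\infty$.

(A2) $K$ is symmetric and of order $k$, $|K(u)|\le C(1+|u|)^{-k-2}$, and $\phi_K,\phi_K',\phi_K''$ decrease faster than any power.

(A3) $f_X$ is bounded and $f_W=f_X*f_U$ is positive on $J$.

(A4) Almost every point of $J$ is regular.

Condition (A1) is implied by the assumptions on the errors in Lemma 2 of Achilleos and Delaigle (2012). Condition (A2) asks for faster decay of $\phi_K$ than they do. It holds for the Gaussian kernel and for the kernel of their simulations, $\phi_K(t)=(1-t^2)_+^3$.

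We use the notation
$$
\nu=2\beta+1,\qquad \gamma=\frac{2k}{2k+\nu},\qquad p=\frac{2\nu}{2k+\nu}=2-2\gamma,
$$
$$
h_n=n^{-1/(2k+\nu)},\qquad \bar h_n=\frac1{\log n},\qquad V=\frac1{2\pi c^2}\int|t|^{2\beta}\phi_K^2(t)\,dt .
$$
At a regular point $x\in J$, Lemma 1 in the appendix gives, uniformly in $0<u\le\bar h_n/h_n$,
$$
n^\gamma\,\mathrm{MSE}(x;uh_n)=\{B^2(x)+o(1)\}u^{2k}+\{Vf_W(x)+o(1)\}u^{-\nu}. \tag{1}
$$
The limiting function of $u$ has infimum
$$
\rho(x)=\gamma^{-\gamma}(1-\gamma)^{\gamma-1}\{Vf_W(x)\}^\gamma|B(x)|^p,
$$
reached at $u_x=[\nu Vf_W(x)/\{2kB^2(x)\}]^{1/(2k+\nu)}$, with $u_x=\infty$ if $B(x)=0$. The local roughness of $f_X$ will be measured by
$$
M(x)=\sup_{h>0}h^{-k}|b(x;h)| .
$$

**Remark 1.** Let $Z$ be the set of $x\in J$ such that $f_X(x)=0$, or $b(x;h)=0$ for some $h>0$. On $Z$ we have $\inf_h\mathrm{MSE}(x;h)=O(1/n)$, so (1) does not describe the best bandwidth there; see Hazelton (1998) and Sain (2003). We write $J_+$ for the set of regular points of $J\setminus Z$ with $B(x)\ne0$.

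The set $J_+$ has positive measure if, for example, $K\ge0$ and $f_X$ has a unique global maximum at an interior point $x_0$ of $J$, near which $f_X''$ is continuous and negative. Indeed, $b(x;h)/\min(h,1)^2$ is then jointly continuous for $x$ near $x_0$ and $h\in[0,\infty]$, and it is negative at $x=x_0$.

## 3 Local bandwidth selection

### 3.1 Empirical bias with a data-driven window

EBBS fits a polynomial in $h$ to the curve $h\mapsto\hat f_X(x;h)$ over a window of bandwidths, and reads the bias from the fit. We move the window towards larger bandwidths for as long as the polynomial fits.

Fix an even integer $m\ge k$ and let $\mathcal P$ be the span of $1,h^k,h^{k+2},\dots,h^m$. The case $m=k$ is the linear fit of Achilleos and Delaigle (2012). Put
$$
g_j=2^jh_n,\qquad \mathcal I_j=[g_j/4,g_j],\qquad \sigma_j=(ng_j^\nu)^{-1/2},
$$
where $j$ runs over the integers $j_0,\dots,j_1$ for which $n^{-1/\nu}\le g_j\le\bar h_n$. Let
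$$
\hat f_W(x)=\frac{1+\#\{i:|W_i-x|\le h_n\}}{2nh_n},
$$
let $|A|$ be the Lebesgue measure of a set $A$, and fix a constant $\kappa>0$.

1. Let $\hat P_j(x;\cdot)$ be the projection of $\hat f_X(x;\cdot)$ on $\mathcal P$ in $L^2(\mathcal I_j)$. Measure the lack of fit by
$$
R_j(x)=\max_{h\in\mathcal I_j}|\hat f_X(x;h)-\hat P_j(x;h)|,\qquad T_j(x)=\frac{R_j^2(x)}{\kappa\,\sigma_j^2\hat f_W(x)} .
$$

2. Let the threshold $\hat\ell_j$ be the smallest integer $\ell\ge1+|j|$ such that
$$
|\{x\in J:T_j(x)>\ell\}|\ge2^{-3\nu\ell}|J|\qquad\text{or}\qquad \ell\ge\log_2n .
$$

3. Let $\hat\jmath=\hat\jmath(x)$ be the largest index such that $T_j(x)\le\hat\ell_j$ for all $j_0<j\le\hat\jmath$. Write $\hat P_{\hat\jmath}(x;h)=\hat A(x)+\sum_{l\ge k}\hat B_l(x)h^l$, and put $\hat B=\hat B_k$ and $\hat b(x;h)=\sum_{l\ge k}|\hat B_l(x)|h^l$. Define
$$
\tilde h(x)=\mathop{\rm argmin}_{g_{j_0}\le h\le g_{\hat\jmath}}\Big\{\hat b^2(x;h)+\frac{V\hat f_W(x)}{nh^\nu}\Big\}.
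$$

4. Let $\hat h(x)$ be the smallest minimiser of $|\hat f_X(x;h)-\hat A(x)|$ over $h\in\{\tilde h(x)\}\cup[\bar h_n,n]$.

Thus $\tilde h$ is an EBBS bandwidth, and step 4 looks for a zero-bias bandwidth. The stopping rule in step 3 follows Lepski (1990), and thresholds that grow with the distance from a reference bandwidth appear in Lepski et al. (1997). Step 2 adapts false discovery rate thresholding (Abramovich et al., 2006): the threshold is lowered only at scales where the fit is poor on a larger set than noise would explain. This step pools information over $x$. It makes false rejections disappear in the limit while keeping the undetected bias under control.

From now on we assume that $\kappa\ge\kappa_0$. The constant $\kappa_0$ is defined in the appendix and depends only on $K$, $m$, $\beta$ and $c$.

### 3.2 Behaviour at a point

**Theorem 1.** *Assume Condition A and let $x\in J$ be regular.*

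*(i) $\hat B(x)\to B(x)$ in probability. If $E\hat f_X(x;h)=Q(h)+O(h^s)$ as $h\to0$, for some $Q\in\mathcal P$ and $s>k$, then*
$$
\hat B(x)-B(x)=O_P\big\{(\log n/n)^{(s-k)/(2s+\nu)}\big\}.
$$

*(ii) If $x\in J_+$, then $\hat h(x)/h_{\rm MSE}(x)\to1$ in probability and*
$$
\mathrm{MSE}(x;\hat h)\big/\inf_{h>0}\mathrm{MSE}(x;h)\to1 .
$$

By Taylor's formula, the expansion in (i) holds if $f_X$ is Hölder of order $s\le m+2$ at $x$ and $\int|u|^s|K(u)|\,du<\infty$. The selector does not use $s$.

Lemma 1 of Achilleos and Delaigle (2012) assumes $k+3$ derivatives and $k+3$ moments. Under those assumptions and Condition A, taking $m=k+2$ gives the rate $(\log n/n)^{3/(2\beta+2k+7)}$, which is faster than their $n^{-2/(2\beta+2k+5)}$ by a power of $n$. Part (ii) needs no derivative beyond the $k$th.

### 3.3 Integrated risk

Pointwise optimality does not imply optimality of the integrated risk, which may be dominated by small sets where $f_X$ is rough. Our main result gives a condition under which the selector is optimal in the integrated sense.

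**Theorem 2.** *Assume Condition A and*
$$
\int_JM^p(x)\log^\gamma\{e+M(x)\}\,dx<\infty. \tag{2}
$$
*Then*
$$
\lim_{n\to\infty}n^\gamma\,\mathrm{MISE}(\hat h)=\lim_{n\to\infty}n^\gamma\,\mathrm{MISE}^*=\int_{J_+}\rho(x)\,dx .
$$
*In particular, $\mathrm{MISE}(\hat h)/\mathrm{MISE}^*\to1$ if $|J_+|>0$. For the selector without step 4,*
$$
\lim_{n\to\infty}n^\gamma\,\mathrm{MISE}(\tilde h)=\lim_{n\to\infty}n^\gamma\int_J\inf_{h\le\bar h_n}\mathrm{MSE}(x;h)\,dx=\int_J\rho(x)\,dx .
$$
*Under (A1)–(A3) alone, for $n\ge n_0$,*
$$
\mathrm{MISE}(\hat h)\le Cn^{-\gamma}\int_J\Phi_n(x)\,dx,\qquad \Phi_n=1+M^p\log^\gamma\{e+\min(M,n)\}, \tag{3}
$$
*where $C$ and $n_0$ depend on $f_X$ only through an upper bound on $\|f_X\|_\infty$ and a lower bound on $\min_Jf_W$.*

### 3.4 Sharpness of the integrability condition

The proof of Theorem 2 shows that $\mathrm{MISE}^*=O(n^{-\gamma})$ as soon as $\int_JM^p<\infty$. The extra logarithm in (2) is the cost of not knowing $f_X$, and no estimator avoids it.

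For a nondecreasing function $\psi:[0,\infty)\to[1,\infty)$, let $\mathcal F_\psi$ be the set of densities satisfying (A3), (A4) and $\int_JM^p\psi(M)<\infty$.

**Theorem 3.** *Assume (A1) and (A2), and let $w_n\ge1$ satisfy $\liminf_n w_n\psi(n)/\log^\gamma n=0$. For every sequence of estimators $\check f_n$, of kernel type or not, there is an $f_X\in\mathcal F_\psi$, infinitely differentiable except at one point, such that*
$$
\limsup_{n\to\infty}\frac{n^\gamma}{w_n}\,E\int_J(\check f_n-f_X)^2=\infty .
$$
*If $p\ge1$, it can be chosen so that $f_X^{(k-1)}$ is absolutely continuous and $\int|f_X^{(k)}|^p\psi(|f_X^{(k)}|)<\infty$.*

Theorem 2, and Theorem 3 with $w_n=1$, give the following characterisation.

**Corollary 1.** *Assume (A1) and (A2). There exist estimators with $E\int_J(\check f_n-f_X)^2\le\mathrm{MISE}^*+o(n^{-\gamma})$ for every $f_X\in\mathcal F_\psi$ if and only if*
$$
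\liminf_{t\to\infty}\psi(t)/\log^\gamma t>0 .
$$
*In that case the selector $\hat h$ provides them.*

**Remark 2.** Let $\psi(t)=\log^\theta(e+t)$ with $0\le\theta<\gamma$. By (3) and dominated convergence, $\mathrm{MISE}(\hat h)=o(n^{-\gamma}\log^{\gamma-\theta}n)$ for each $f_X\in\mathcal F_\psi$. By Theorem 3, no estimator allows $\log^{\gamma-\theta}n$ to be replaced by a sequence of smaller order.

**Remark 3.** The exponent $p$ marks the boundary between the dense and sparse zones of minimax theory, where logarithmic factors are known to enter the minimax risk (Donoho et al., 1996; Lepski and Willer, 2017). The proof of Theorem 3 uses sparse perturbations as in that theory, with a heavy-tailed base density as in Fan (1991). It combines them into a single density in the manner of Devroye (1983).

## 4 Examples and comparison with global bandwidths

Condition (2) can be checked from derivatives. In this section (A1)–(A3) hold, and $J'$ is a compact interval whose interior contains $J$.

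**Proposition 1.** *Let $f_X^{(k-1)}$ be absolutely continuous on $J'$. Then (A4) holds. If $p<1$, so does (2). If $p>1$, then (2) holds provided that*
$$
\int_{J'}|f_X^{(k)}|^p\log^\gamma(e+|f_X^{(k)}|)<\infty .
$$

For Laplace errors and $k=2$, the condition reads $\int_{J'}|f_X''|^{10/9}\log^{4/9}(e+|f_X''|)<\infty$. By Theorem 3, the exponent $4/9$ cannot be lowered. The usual expansion of the risk of a global bandwidth requires $f_X''\in L^2$. Between these two conditions, local selection can improve the rate of convergence.

**Proposition 2.** *Let $x_0$ be interior to $J$, let $a\ne0$, and let $\alpha$ be a non-integer with $\max(0,k-1/p)<\alpha<k-1/2$. Suppose that $f_X(x)-a|x-x_0|^\alpha$ has $k$ continuous derivatives on $J'$. Then (A4) and (2) hold, so that $\mathrm{MISE}(\hat h)=O(n^{-2k/(2k+\nu)})$, whereas*
$$
\inf_{h>0}\int_J\mathrm{MSE}(x;h)\,dx\asymp n^{-(2\alpha+1)/(2\alpha+1+\nu)} .
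$$

## 5 Conclusions

Under Condition A and (2), EBBS with a data-driven window attains the risk of the ideal local bandwidth up to $o(n^{-\gamma})$, and the weight in (2) is the weakest possible. The exact constants are limits at a fixed density, on a compact interval, and they compare estimators that use the same kernel. Supersmooth errors and unknown error distributions are not covered. The value of $\kappa_0$ given by the proof is conservative, and we have not studied its calibration in finite samples.

## A Proofs

We first fix notation and record some elementary inequalities. The proofs of the theorems follow. They use Lemmas 1 to 5, which are stated at the end and proved independently of the theorems.

We write $f$ and $\hat f$ for $f_X$ and $\hat f_X$, often omit $x$, and take $n$ large. The letter $C$ denotes constants that may change from line to line; in the lemmas they do not depend on $x\in J$. For a random variable $Y$, let $\|Y\|_{P,q}=(E|Y|^q)^{1/q}$.

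Since $|f_W(x+y)-f_W(x)|\le\|f\|_\infty\|f_U(\cdot+y)-f_U\|_1$, the bounded function $f_W$ is uniformly continuous. It is therefore bounded away from zero on $J$.

Put $\varepsilon_n=n^{-\gamma/2}$, so that $g_j^k=2^{jk}\varepsilon_n$ and $\sigma_j=2^{-j\nu/2}\varepsilon_n$. We have $j_0\to-\infty$, $j_1\to\infty$ and $1+|j|\le\hat\ell_j\le1+\log_2n$. Define
$$
\xi(x;h)=\hat f(x;h)-E\hat f(x;h),\qquad \zeta_j(x)=\frac{\max_{h\in\mathcal I_j}|\xi(x;h)|}{\sigma_jf_W(x)^{1/2}},\qquad s_j=\sigma_j(1+|j|)^{1/2},
$$
$$
H_i(x)=\sum_{j\ge i}2^{-j\nu/2}\,T_j(x)^{1/2}\,1\{1+|j|<T_j(x)\le\hat\ell_j\}.
$$
The inequality $1+|j|\le(1+|i|)(1+|j-i|)$ shows that $\sum_{j\ge i}s_j\le Cs_i$.

Let $\Omega(x)$ be the event $\{1/2\le\hat f_W(x)/f_W(x)\le2\}$. Bernstein's inequality gives $\hat f_W(x)\to f_W(x)$ in probability, and $P\{\Omega(x)^c\}\le2\exp(-nh_n/C)$ uniformly on $J$. Here $nh_n\ge n^{4/5}$.

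For $Q(h)=\sum a_lh^l$ in $\mathcal P$, put
$$
[Q]_j=\sum_l|a_l|g_j^l,\qquad e_j(Q)=\max_{h\in\mathcal I_j}|E\hat f(x;h)-Q(h)| .
$$
Then $|Q|\le[Q]_j$ on $[0,g_j]$. After rescaling $h$ by $g_j$, equivalence of norms on $\mathcal P$ gives a constant $C_0$, depending only on $k$ and $m$, such that for all $Q\in\mathcal P$,
$$
R_j+[\hat P_j-Q]_j\le C_0\{e_j(Q)+\sigma_jf_W^{1/2}\zeta_j\}, \tag{4}
$$
$$
[\hat P_j-\hat P_{j-1}]_j\le C_0(R_j+R_{j-1}). \tag{5}
$$
For (4), note that $\hat P_j-Q$ is the projection of $\hat f(x;\cdot)-Q$. For (5), compare both fits with $\hat f(x;\cdot)$ on $\mathcal I_j\cap\mathcal I_{j-1}=[g_j/4,g_j/2]$.

Set $\lambda^2=\kappa/(8C_0^2)$ and $\kappa_0=32(5\nu+1)C_0^2/c_0$, where $c_0$ is defined in the proof of Lemma 1. By (4), on $\Omega(x)$,
$$
e_j^2(Q)\le\lambda^2\ell\,\sigma_j^2f_W\ \text{ and }\ \zeta_j^2\le\lambda^2\ell\quad\Longrightarrow\quad T_j\le\ell . \tag{6}
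$$

Since $k\hat b\le h\,\partial_h\hat b\le m\hat b$, the first order conditions in step 3 give, on $\Omega(x)$,
$$
\hat b(x;\tilde h)\le C(n\tilde h^\nu)^{-1/2}\ \text{ if }\tilde h>g_{j_0},\qquad (n\tilde h^\nu)^{-1/2}\le C\,\hat b(x;\tilde h)\ \text{ if }\tilde h<g_{\hat\jmath}. \tag{7}
$$
By step 4, for every $h'\in\{\tilde h\}\cup[\bar h_n,n]$,
$$
|\hat f(x;\hat h)-f(x)|\le2|\hat A-f(x)|+|\hat f(x;h')-f(x)| . \tag{8}
$$

At a regular point put $Q_x(h)=f(x)+B(x)h^k$. Then
$$
e_j(Q_x)\le\eta_n(x)g_j^k,\qquad\text{where }\ \eta_n(x)=\sup_{h\le\bar h_n}|h^{-k}b(x;h)-B(x)|\to0 . \tag{9}
$$

**Proof of Theorem 1.** In this proof constants may depend on $x$.

(i) Consistency is part of Lemma 4. For the rate, note that the coefficient of $h^k$ in $Q$ is $B(x)$. Fix $\tau>0$ and let $i$ be the largest index with $ng_i^{2s+\nu}\le\tau\log n$. As $s>k$, we have $i\ge C^{-1}\log n$ for large $n$, with $C$ independent of $\tau$. Hence, for $j\le i$,
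$$
e_j^2(Q)/\sigma_j^2\le Cng_j^{2s+\nu}\le C\tau2^{j-i}(1+i)\le C\tau(1+|j|).
$$
If $\tau$ is small enough, (6) shows that $\hat\jmath\ge i$ on the event $\mathcal E(x)$ of Lemma 4, whose probability tends to one.

On that event $R_j\le C\sigma_j(\log n)^{1/2}$ for $i<j\le\hat\jmath$. By (4), also $R_i+[\hat P_i-Q]_i\le C\sigma_i(\log n)^{1/2}$. Therefore, by (5),
$$
|\hat B-B|\le g_i^{-k}[\hat P_i-Q]_i+\sum_{i<j\le\hat\jmath}g_j^{-k}[\hat P_j-\hat P_{j-1}]_j\le Cg_i^{-k}\sigma_i(\log n)^{1/2}.
$$
Since $g_i\asymp(\log n/n)^{1/(2s+\nu)}$, this is the stated rate.

(ii) We first show that
$$
n^\gamma\,\mathrm{MSE}(x;\tilde h)\to\rho(x)\quad\text{at every regular }x\in J\text{ with }B(x)\neq0 . \tag{10}
$$
At such a point $M(x)<\infty$. On $\Omega(x)\cap\{\tilde h>h_n\}$ we have $\hat\jmath\ge1$, and (7), (4) and (9) give
$$
|B|\tilde h^k\le|\hat B|\tilde h^k+|\hat B-B|\tilde h^k\le C\Big(\varepsilon_n+\eta_n\tilde h^k+\sum_{j\ge1}\sigma_j\zeta_j\Big).
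$$
The term $C\eta_n\tilde h^k$ can be absorbed on the left, and $\tilde h\le1$ off $\Omega(x)$. By Lemma 1(ii), it follows that $\|b(x;\tilde h)\|_{P,4}\le M\|\tilde h^k\|_{P,4}=O(\varepsilon_n)$. By Lemma 5, $\|\xi(x;\tilde h)\|_{P,4}=O(\varepsilon_n)$.

Thus $\{\hat f(x;\tilde h)-f(x)\}/\varepsilon_n$ has bounded fourth moment, and so has $\{\hat f(x;u_xh_n)-f(x)\}/\varepsilon_n$. By Lemma 4, Lemma 1(iii) and regularity, their difference tends to zero in probability, and hence in mean square. Now (1) gives (10).

Let $x\in J_+$. The function $b(x;\cdot)$ is continuous and has no zero. It behaves like $Bh^k$ at zero and tends to $-f(x)\ne0$ at infinity. Therefore
$$
\inf_{h\ge\bar h_n}|b(x;h)|\ge C^{-1}\bar h_n^k . \tag{11}
$$
Together with (1), this shows that $h_{\rm MSE}(x)$ exists for large $n$, that $h_{\rm MSE}(x)/h_n\to u_x$, and that $n^\gamma\inf_h\mathrm{MSE}(x;h)\to\rho(x)$.

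It remains to compare $\hat h$ with $\tilde h$. Put
$$
\Xi=\sup_{h\ge\bar h_n}|\xi(x;h)|+2|\hat A-f(x)|+|\hat f(x;\tilde h)-f(x)| .
$$
By Lemmas 1(iv) and 5, $E\Xi^4\le C\varepsilon_n^4\log^2n$. By (8), the errors at $\hat h$ and at $\tilde h$ are both at most $\Xi$. By (8) and (11), $\hat h\ne\tilde h$ implies $\Xi\ge C^{-1}\bar h_n^k$. Hence $P(\hat h\ne\tilde h)\to0$ and
$$
|\mathrm{MSE}(x;\hat h)-\mathrm{MSE}(x;\tilde h)|\le C\bar h_n^{-2k}E\Xi^4=o(\varepsilon_n^2).
$$
Lemma 4 and (10) complete the proof. □

**Proof of Theorem 2.** Let $\Delta_n(x)$ be $\varepsilon_n^{-2}$ times the squared error at $x$, for either $\hat h$ or $\tilde h$. By (8) and Lemma 5,
$$
\Delta_n(x)\le C\{\varepsilon_n^{-2}Y^2(x)+H_{j_0}^2(x)\}.
$$
Lemmas 2(i) and 5 then give (3). The proofs of Lemmas 1, 2(i), 3 and 5 use $f$ only through $M$, $\|f\|_\infty$, $\min_Jf_W$ and the modulus of continuity of $f_W$, which is controlled by $\|f\|_\infty$. This gives the stated uniformity. From now on assume (A4) and (2).

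*The benchmarks.* By (1), $n^\gamma\inf_{h\le\bar h_n}\mathrm{MSE}(x;h)\to\rho(x)$ at regular points. If $x\in Z$, let $h'$ be a zero of $b(x;\cdot)$, or let $h'=n$ if $f(x)=0$. Then $h'\in[\bar h_n,n]$ for large $n$, and Lemma 1(i) gives
$$
\mathrm{MSE}(x;h')=O(1/n). \tag{12}
$$
With (11), it follows that $n^\gamma\inf_{h>0}\mathrm{MSE}(x;h)\to\rho(x)1\{x\in J_+\}$ almost everywhere. The choice $h=h_n\{1+M(x)\}^{-2/(2k+\nu)}$ bounds both normalised infima by $C\{1+M(x)\}^p$. Dominated convergence gives the limits of the two benchmarks.

*Uniform integrability.* Let $\mu$ be the product of Lebesgue measure on $J$ and $P$, and let $\Phi=1+M^p\log^\gamma(e+M)$. Take a measurable set $S$ with sections $S_x$. The Cauchy–Schwarz inequality and Lemmas 2(i) and 5 give, for every $t>0$,
$$
\int_S\Delta_n\,d\mu\le C\int_J\Phi(x)P(S_x)^{1/2}dx+C\mu(S)^{1/2}\le C(1+t)\mu(S)^{1/2}+C\int_J\Phi\,1\{\Phi>t\}.
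$$
By (2), $\Phi$ is integrable. So $\Delta_n$ is uniformly integrable for $\mu$, and $x\mapsto E\Delta_n(x)$ is uniformly integrable on $J$. By Vitali's theorem, (10) may be integrated over $\{B\ne0\}$, and the limit $n^\gamma\mathrm{MSE}(x;\hat h)\to\rho(x)$ may be integrated over $J_+$.

*The remaining points.* It suffices to show that $\Delta_n\to0$ in $\mu$-measure, over $\{B=0\}$ for $\tilde h$, and over $\{B=0\}\cup Z$ for $\hat h$.

Fix $i\ge1$. By Lemma 3 and (9), on $\Omega(x)\cap\{\hat\jmath\ge i\}$,
$$
\frac{|\hat A-f(x)|+|\hat f(x;\tilde h)-f(x)|\,1\{\tilde h>g_i\}}{\varepsilon_n}\le C2^{ik}\eta_n(x)+C\big[2^{-i\nu/2}\{\zeta_i+(1+i)^{1/2}\}+H_i\big].
$$
By Lemma 4, the excluded set has $\mu$-measure tending to zero. The first term on the right tends to zero almost everywhere. By Lemmas 1(ii) and 2(i), the $L^1(\mu)$ norm of the second term is bounded by a quantity that does not depend on $n$ and tends to zero as $i\to\infty$. Hence $(\hat A-f)/\varepsilon_n\to0$ in $\mu$-measure over all of $J$.

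Where $B=0$, Lemma 4 gives $P(\tilde h>g_i)\to1$, so the same conclusion holds there for $\{\hat f(x;\tilde h)-f(x)\}/\varepsilon_n$. Finally apply (8), with $h'=\tilde h$ on $\{B=0\}$ and with the $h'$ of (12) on $Z$. □

**Proof of Theorem 3.** Let $f_0$ be the standard Cauchy density, so that $(f_0*f_U)(y)\ge C^{-1}(1+y^2)^{-1}$. Take disjoint closed intervals $J_1,J_2,\dots\subset J$ of positive length which accumulate at a single point. Fix an integer $q\ge\beta+1$ and a nonzero $C^\infty$ function $\chi$ supported in $(-1/2,1/2)$, and put $\varphi=\chi^{(q)}$.

We construct inductively sample sizes $n_1<n_2<\cdots$ and densities $f_i=f_{i-1}+v_i$, where $v_i$ is supported in $J_i$ and $|v_i|\le f_0/2$.

*The perturbations at stage $i$.* Fix $\omega\in(0,1/2)$ so small that $\tau=(1+2\omega)/(2k+\nu)$ satisfies $p\omega<\tau<1/\nu$. Let $n\to\infty$ along a subsequence on which $w_n\psi(n)/\log^\gamma n\to0$. For a small constant $\epsilon>0$, put
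$$
\delta=n^{-\tau},\qquad a=\epsilon\Big(\frac{\log n}{n\delta^\nu}\Big)^{1/2},\qquad D=a\delta^{-k}=\epsilon n^\omega(\log n)^{1/2},
$$
$$
r=\Big\lfloor\frac{8^{-i}}{\psi(n)\delta D^p}\Big\rfloor,\qquad N=\Big\lfloor\frac{|J_i|}{r\delta}\Big\rfloor .
$$
Then $a\to0$, $r\to\infty$, $D=o(n)$, and eventually $N\ge4n^{p\omega/2}$.

Place in $J_i$ a total of $r$ disjoint blocks, each made of $N$ cells of length $\delta$, with centres $x_{l,1},\dots,x_{l,N}$ in block $l$. For $\theta\in\{1,\dots,N\}^r$, let
$$
v_\theta(x)=a\sum_{l=1}^r\varphi\{(x-x_{l,\theta_l})/\delta\}.
$$
This function integrates to zero, and $|v_\theta|\le f_0/2$ for large $n$.

A Hamming ball of radius $r/2$ has at most $2^rN^{r/2}$ points. So there is a set $\Theta$ of at least $(N/4)^{r/2}$ vectors, any two of which differ in at least $r/2$ coordinates. Thus $\log\#\Theta\ge(p\omega/4)\,r\log n$, and distinct members satisfy $\|v_\theta-v_{\theta'}\|_2\ge2d$, where
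$$
4d^2=ra^2\delta\|\varphi\|_2^2\ge\frac{8^{-i}\|\varphi\|_2^2}{2\psi(n)}\,a^2D^{-p}=\frac{8^{-i}\|\varphi\|_2^2}{2\psi(n)}\Big(\frac{\epsilon^2\log n}{n}\Big)^\gamma . \tag{13}
$$
The last equality uses $2-p=2\gamma$ and $kp=\nu\gamma$.

*Information bound.* Write $v=v_\theta=\delta^qz^{(q)}$, where $z$ is defined like $v_\theta$ with $\chi$ in place of $\varphi$. Then $\phi_v(t)=(-\mathrm i\delta t)^q\phi_z(t)$. Since $q-1\ge\beta$,
$$
|\phi_v(t)|+|\phi_v'(t)|\le C(\delta|t|)^\beta\{|\phi_z(t)|+|\phi_z'(t)|\}\qquad\text{for }|t|\le1/\delta .
$$
By (A1), $|\phi_U(t)|+|\phi_U'(t)|\le C|t|^{-\beta}$. Apply Plancherel's identity, split the integral at $|t|=1/\delta$, and recall that $v$ and $z$ are supported in $J$. This gives
$$
\int\frac{(v*f_U)^2}{f_{i-1}*f_U}\le C\int(1+y^2)(v*f_U)^2(y)\,dy\le C\int|t|^{-2\beta}(|\phi_v|^2+|\phi_v'|^2)\,dt\le C\delta^{2\beta}(\|v\|_2^2+\|z\|_2^2).
$$
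The right side is at most $Cra^2\delta^\nu$. So the Kullback–Leibler divergence of the law of the sample under $f_{i-1}+v_\theta$ from its law under $f_{i-1}$ is at most $I=C\epsilon^2r\log n$.

By Fano's inequality, any rule for identifying $\theta\in\Theta$ has maximal error probability at least $1-(I+\log2)/\log\#\Theta$. This exceeds $1/2$ if $\epsilon$ is small and $n$ is large. Applying it to the rule which picks the density nearest to $\check f_n$, we find $\theta$ such that, with $v_i=v_\theta$,
$$
P_{f_i}\{\|\check f_n-f_i\|_{L^2(J)}\ge d\}\ge1/2 . \tag{14}
$$

*Size of the perturbation.* Let $M_v$ be defined like $M$, with $v$ in place of $f$. Taylor's formula shows that $M_\varphi$ and $M_{f_0}$ are bounded. For $|y|\ge1$, (A2) gives
$$
M_\varphi(y)\le C\sup_hh^{-k-1}(1+|y|/h)^{-k-1}\le C|y|^{-k-1}.
$$
By scaling,
$$
M_{v_i}(x)\le CD\sum_l(1+|x-x_{l,\theta_l}|/\delta)^{-k-1}.
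$$
The sum is bounded, because the centres are at least $\delta$ apart. Use this bound if $p\ge1$, and use subadditivity of $t^p$ together with $(k+1)p>1$ if $p<1$. In both cases, with $C$ independent of $i$,
$$
\|M_{v_i}\|_\infty\le CD,\qquad \int M_{v_i}^p\le Cr\delta D^p\le C8^{-i}/\psi(n). \tag{15}
$$

*Choice of $n_i$.* Take $n=n_i$ in the subsequence, and write $d_i$ for the corresponding $d$. By (13), and because $D=o(n)$ and $a\to0$, we can take $n_i$ so large that

- $d_i^2\ge i\,w_{n_i}n_i^{-\gamma}$;
- $2^{i+1}\|M_{v_i}\|_\infty\le n_i$ and $\|f_0^{(k)}\|_\infty\le\|v_i^{(k)}\|_\infty\le n_i/2$;
- $\|v_i\|_\infty\le\min\{1/(2n_l|J|),\,d_l/(2|J|^{1/2})\}$ for all $l<i$.

Let $f=f_0+\sum_iv_i$. This is a bounded density with $f\ge f_0/2$, and it is smooth away from the accumulation point. So (A3) and (A4) hold.

Put $v_0=f_0$ and $\Psi(t)=t^p\psi(t)$. Since $M\le\sum_{i\ge0}M_{v_i}$, at each point where $M$ is finite there is an $i$ with $M\le2^{i+1}M_{v_i}$. By (15) and $p<2$,
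$$
\int_J\Psi(M)\le\sum_{i\ge0}\int_J\Psi(2^{i+1}M_{v_i})\le C+C\sum_{i\ge1}4^{i+1}8^{-i}<\infty .
$$
Thus $f\in\mathcal F_\psi$.

Suppose that $p\ge1$. Then $\|v_i^{(k)}\|_p^p\le C8^{-i}$, so $\sum_iv_i^{(k)}$ converges in $L^1$ and $f^{(k-1)}$ is absolutely continuous. The support of $v_i$ contributes at most $Cr\delta D^p\psi(n_i)\le C8^{-i}$ to $\int\Psi(|f^{(k)}|)$. Elsewhere $f^{(k)}=f_0^{(k)}$ almost everywhere, so this integral is finite.

Finally, $n_i\|f-f_i\|_1\le1/2$ and $\|f-f_i\|_2\le d_i/2$. The laws of a sample of size $n_i$ under $f$ and $f_i$ are therefore within $1/4$ in total variation. By (14), $P_f\{\|\check f_{n_i}-f\|_{L^2(J)}\ge d_i/2\}\ge1/4$. The risk at $n_i$ is thus at least $d_i^2/16\ge i\,w_{n_i}n_i^{-\gamma}/16$. □

**Proof of Proposition 1.** Let $g=|f^{(k)}|1_{J'}$ and let $g^*$ be its Hardy–Littlewood maximal function. For $x\in J$, let $P_x$ be the Taylor polynomial of $f$ at $x$ of degree $k-1$. The integral form of the remainder for small $|y|$, and boundedness of $f$ for other $y$, give
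$$
|f(x+y)-P_x(y)|\le C\{1+g^*(x)\}|y|^k\qquad\text{for all }y .
$$
Hence $M\le C(1+g^*)$ on $J$. Since $f^{(k)}$ exists almost everywhere in $J'$, (A4) holds.

We use the inequality $|\{g^*>t\}|\le Ct^{-1}\int g\,1\{g>t/2\}$ (Stein, 1970, Chapter I). It shows that $g^*\in L^q(J)$ for every $q<1$, which settles the case $p<1$. For $p>1$ and $\Psi(t)=t^p\log^\gamma(e+t)$, it gives
$$
\int\Psi(g^*)\le C\int g(x)\int_0^{2g(x)}\frac{\Psi'(t)}t\,dt\,dx\le C\int\Psi(g),
$$
and (2) follows. □

**Proof of Proposition 2.** Let $g(y)=|y|^\alpha$ and $G=K*g-g$. The function $G$ is continuous, and for $y\ne0$,
$$
G(y)=|y|^\alpha\int K(u)\{g(1-u/|y|)-g(1)\}\,du .
$$
Taylor's formula at $1$ gives $|G(y)|\le C|y|^{\alpha-k}$. It also gives $|y|^{k-\alpha}G(y)\to\mu_{K,k}g^{(k)}(1)/k!\ne0$ as $|y|\to\infty$. Thus $0<\int G^2<\infty$.

Uniformly in $x\in J$ and $h>0$,
$$
b(x;h)=ah^\alpha G\{(x-x_0)/h\}+O(h^k).
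$$
So $M(x)\le C(1+|x-x_0|^{\alpha-k})$, and (2) follows from $(k-\alpha)p<1$. Every $x\neq x_0$ in $J$ is regular.

As $h\to0$, we have $\int_Jb^2\sim a^2h^{2\alpha+1}\int G^2$, and the integrated variance is of exact order $(nh^\nu)^{-1}$ by Lemma 1(i). The function $h\mapsto\int_Jb^2$ is continuous and tends to $\int_Jf^2>0$ at infinity. It is positive, because $E\hat f(\cdot;h)$ is infinitely differentiable and $f$ is not. Hence only small $h$ matter, and minimising $h^{2\alpha+1}+(nh^\nu)^{-1}$ gives the result. □

**Lemma 1.** *Assume (A1)–(A3).*

*(i) If $G_h$ is $L_h$ or $h\,\partial_hL_h$, then $\|G_h\|_\infty\le Ch^{-1}(1+h^{-\beta})$, and $\|G_h\|_1=o(h^{-\nu/2})$ as $h\to0$. Moreover, $nh^\nu\,{\rm var}\,\hat f(x;h)$ is bounded for $h\le1$, and tends to $Vf_W(x)$ uniformly in $x$ as $h\to0$.*

*(ii) For large $n$, uniformly in $x\in J$ and $j$, every moment of $\zeta_j$ is bounded, and*
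$$
P(\zeta_j>\lambda\ell^{1/2}/2)\le2^{-5\nu\ell}\qquad\text{for }1\le\ell\le1+\log_2n .
$$

*(iii) If $h'/h_n\to u\in(0,\infty)$ in probability, then $\xi(x;h')-\xi(x;uh_n)=o_P(\varepsilon_n)$.*

*(iv) $\|\sup_{h\ge\bar h_n}|\xi(x;h)|\,\|_{P,4}\le Cn^{-1/2}\bar h_n^{-\beta-1}$.*

**Proof of Lemma 1.** (i) The Fourier transform of $G_h$ is $\phi(ht)/\phi_U(t)$, where $\phi(t)$ is $\phi_K(t)$ or $t\phi_K'(t)$. The inequality $1/|\phi_U(t)|\le C(1+|t|)^\beta$ gives the bound on $\|G_h\|_\infty$, and also $h^\nu\|G_h\|_2^2\le C$ for $h\le1$. By Plancherel's identity and dominated convergence, as $h\to0$,
$$
h^\nu\|G_h\|_2^2=\frac1{2\pi}\int\frac{h^{2\beta}\phi^2(t)}{|\phi_U(t/h)|^2}\,dt\to V_\phi:=\frac1{2\pi c^2}\int|t|^{2\beta}\phi^2(t)\,dt,
$$
$$
h^\nu\|yG_h(y)\|_2^2=\frac1{2\pi}\int\Big|h\phi'(t)-\phi(t)\frac{\phi_U'(t/h)}{\phi_U(t/h)}\Big|^2\frac{h^{2\beta}}{|\phi_U(t/h)|^2}\,dt\to0 .
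$$
For every $\eta>0$ we have $\|G_h\|_1\le(2\eta)^{1/2}\|G_h\|_2+(2/\eta)^{1/2}\|yG_h\|_2$, so $\|G_h\|_1=o(h^{-\nu/2})$.

The two limits and the uniform continuity of $f_W$ give $h^\nu EG_h^2(x-W)\to V_\phi f_W(x)$ uniformly in $x$. Also $|EG_h(x-W)|\le C\|G_h\|_1$. Thus $h^\nu\,{\rm var}\,G_h(x-W)\to V_\phi f_W(x)$ uniformly.

(ii) For $h\in\mathcal I_j$, let $S_0(h)$ and $S_1(h)$ be $\xi(x;h)$ and $h\,\partial_h\xi(x;h)$, each divided by $\sigma_jf_W(x)^{1/2}$. By (i), each is a sum of $n$ independent centred variables bounded by $C(ng_j)^{-1/2}\le Cn^{-\beta/\nu}$. For large $n$ its variance is at most $V_0=2\cdot4^\nu\max_\phi V_\phi$.

Since $e^y\le1+y+y^2$ for $|y|\le1$, we obtain $E\exp\{\theta|S_l(h)|\}\le2\exp(V_0\theta^2)$ for $0\le\theta\le\log n$ and $l=0,1$. Now
$$
\zeta_j\le|S_0(g_j)|+\int_{\mathcal I_j}|S_1(h)|\,\frac{dh}h,
$$
and the weights on the right have total mass $1+\log4<3$. By Jensen's inequality, $E\exp(\theta\zeta_j/3)\le2\exp(V_0\theta^2)$.

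Taking $\theta=1$ bounds the moments. Taking $\theta=t/(6V_0)$ gives $P(\zeta_j>t)\le2\exp(-c_0t^2)$ for $t\le6V_0\log n$, where $c_0=1/(36V_0)$. The claim follows because $c_0\lambda^2/4\ge5\nu+1$.

(iii) For fixed $\eta\in(0,1/2)$, the variance bound in the proof of (i) gives
$$
E\sup_{|h/(uh_n)-1|\le\eta}|\xi(x;h)-\xi(x;uh_n)|\le\int_{(1-\eta)uh_n}^{(1+\eta)uh_n}E|h\,\partial_h\xi(x;h)|\,\frac{dh}h\le C\eta\varepsilon_n .
$$
Since $\eta$ is arbitrary, the claim follows.

(iv) Let $\phi_W$ and $\hat\phi_W$ be the characteristic function of $W$ and its empirical version. The supremum is at most
$$
C\int(1+\bar h_n|t|)^{-\beta-2}(1+|t|)^\beta|\hat\phi_W(t)-\phi_W(t)|\,dt .
$$
Apply Minkowski's inequality and $\|\hat\phi_W(t)-\phi_W(t)\|_{P,4}\le Cn^{-1/2}$. □

**Lemma 2.** *(i) For every sample and every index $i$,*
$$
\|H_i\|_{L^4(J)}\le C\sum_{j=i}^\infty(1+|j|)^{1/2}2^{-\nu|j|/4}.
$$
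*In particular, this norm is bounded uniformly in $i$ and $n$.*

*(ii) Under Condition A, $\hat\ell_j\to\infty$ in probability for each fixed $j$.*

**Proof of Lemma 2.** (i) By the definition of $\hat\ell_j$,
$$
\int_JT_j^2\,1\{1+|j|<T_j\le\hat\ell_j\}\le\sum_{\ell=1+|j|}^{\hat\ell_j-1}(\ell+1)^2\,|\{T_j>\ell\}|\le|J|\sum_{\ell>|j|}(\ell+1)^22^{-3\nu\ell}.
$$
This is at most $C(1+|j|)^22^{-3\nu|j|}$. Take fourth roots, multiply by $2^{-j\nu/2}$ and sum over $j$.

(ii) Fix $j$ and $\ell\geq1$. It suffices to show that $|\{T_j>\ell\}|<2^{-3\nu\ell}|J|$ with probability tending to one.

By (6), $T_j(x)>\ell$ at a regular point implies one of three things: $\Omega(x)$ fails, or $e_j^2(Q_x)>\lambda^2\ell\sigma_j^2f_W(x)$, or $\zeta_j(x)>\lambda\ell^{1/2}$. The first happens on a set of $x$ whose expected measure tends to zero. By (9), the second happens on a set whose measure tends to zero.

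For the third, take a Lipschitz function $\chi$ with $1\{t>\lambda\ell^{1/2}\}\le\chi(t)\le1\{t>\lambda\ell^{1/2}/2\}$. The measure in question is at most $F=\int_J\chi\{\zeta_j(x)\}\,dx$, and $EF\le2^{-5\nu\ell}|J|$ by Lemma 1(ii). By Lemma 1(i), replacing one observation changes $F$ by at most
$$
\frac C{n\sigma_j}\Big\|\max_{h\in\mathcal I_j}|L_h|\Big\|_1\le\frac C{n\sigma_j}\Big(\|L_{g_j}\|_1+\int_{\mathcal I_j}\|h\,\partial_hL_h\|_1\frac{dh}h\Big)=o(n^{-1/2}).
$$
The Efron–Stein inequality bounds ${\rm var}\,F$ by $n/2$ times the square of this quantity, so ${\rm var}\,F\to0$. Hence $|\{T_j>\ell\}|\le2^{-5\nu\ell}|J|+o_P(1)$. □

**Lemma 3.** *Assume (A1)–(A3). On $\Omega(x)$, for every $i$ with $j_0\le i\le\hat\jmath$ and every $Q\in\mathcal P$ with $Q(0)=f(x)$,*
$$
|\hat A-f(x)|+|\hat f(x;\tilde h)-f(x)|\,1\{\tilde h>g_i\}\le C\{e_i(Q)+\sigma_i\zeta_i+s_i+\varepsilon_nH_i\}.
$$

**Proof of Lemma 3.** Put $\Sigma=\sum_{j=i}^{\hat\jmath}R_j$. Telescoping at $h=0$ and using (5) gives $|\hat A-f(x)|\le[\hat P_i-Q]_i+C\Sigma$.

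If $\tilde h>g_i$, then $\tilde h\in\mathcal I_l$ for some $l$ with $i<l\le\hat\jmath$. By (5) and (7),
$$
|\hat f(x;\tilde h)-\hat A|\le R_l+\sum_{l<j\le\hat\jmath}[\hat P_j-\hat P_{j-1}]_j+\hat b(x;\tilde h)\le C(\Sigma+\sigma_i).
$$

The terms $R_i$ and $[\hat P_i-Q]_i$ are bounded by (4). For $i<j\le\hat\jmath$ we have $R_j\le C\sigma_jT_j^{1/2}$ and $T_j\le\hat\ell_j$. Separating the indices with $T_j\le1+|j|$ from the others, we get $\sum_{i<j\le\hat\jmath}R_j\le C(s_i+\varepsilon_nH_i)$. □

**Lemma 4.** *Assume Condition A and let $x\in J$ be regular. The event*
$$
\mathcal E(x)=\Omega(x)\cap\{\zeta_j^2\le\lambda^2\hat\ell_j\text{ for all }j\}
$$
*has probability tending to one. Moreover, in probability, $\hat\jmath\to\infty$, $\hat B\to B(x)$ and $\tilde h/h_n\to u_x\in(0,\infty]$.*

**Proof of Lemma 4.** By Lemma 1(ii), $P(\zeta_j^2>\lambda^2\hat\ell_j)\le2^{-5\nu(1+|j|)}$. For fixed $j$ this probability tends to zero, by Lemma 2(ii) and because $\zeta_j=O_P(1)$. By dominated convergence its sum over $j$ tends to zero, so $P\{\mathcal E(x)\}\to1$.

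Fix $i\geq 1$. By (9), $\max_{j\le i}e_j(Q_x)/\sigma_j\le2^{i(k+\nu/2)}\eta_n\to0$. By (6), $\hat\jmath\ge i$ on $\mathcal E(x)$ for large $n$. Thus $\hat\jmath\to\infty$ in probability.

On $\{\hat\jmath\ge i\}$, (4) and (9) give
$$
g_{\hat\jmath}^{-k}[\hat P_{\hat\jmath}-Q_x]_{\hat\jmath}\le C\eta_n+C\sum_{j\ge i}2^{-jk}\zeta_j .
$$
The last sum has expectation $O(2^{-ik})$ and $i$ is arbitrary, so the left side is $o_P(1)$. The left side dominates both $|\hat B-B|$ and $\sup_{h\le g_{\hat\jmath}}\big|h^{-k}\hat b(x;h)-|B|\big|$.

Consequently $n^\gamma$ times the criterion of step 3, at $h=uh_n$, equals
$$
\{B^2+o_P(1)\}u^{2k}+\{Vf_W+o_P(1)\}u^{-\nu}
$$
uniformly in $2^{j_0}\le u\le2^{\hat\jmath}$, a range which expands to $(0,\infty)$. If $B\neq0$, the minimiser therefore tends to $u_x$. If $B=0$, the minimum tends to zero, which forces the minimiser to infinity. □

**Lemma 5.** *Assume (A1)–(A3). For large $n$ there are random variables $Y(x)$, $x\in J$, such that $\|Y(x)\|_{P,4}\le C\varepsilon_n\Phi_n(x)^{1/2}$, $|\xi(x;\tilde h)|\le Y(x)$, and*
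$$
|\hat A-f(x)|+|\hat f(x;\tilde h)-f(x)|\le C\min\big\{Y(x)+\varepsilon_nH_{j_0}(x),\ Y(x)(\log n)^{1/2}\big\}.
$$

**Proof of Lemma 5.** We use the following fact twice. For any random variable $S\ge0$ and any $q\ge1$,
$$
\|S\|_{P,q+2}\le y\quad\Longrightarrow\quad\Big\|\sum_j\sigma_j\zeta_j1\{\sigma_j\le S\}\Big\|_{P,q}\le C_qy . \tag{16}
$$
Indeed, Hölder's inequality, Lemma 1(ii) and Markov's inequality bound the norm of the $j$th term by
$$
C\sigma_jP(S\ge\sigma_j)^{1/(q+1)}\le C\sigma_j\min\{1,(y/\sigma_j)^{(q+2)/(q+1)}\}.
$$
These bounds sum to at most $Cy$, because the $\sigma_j$ form a geometric sequence.

*A deterministic scale.* Let $j_*$ be the largest $j$ with $j_0<j\le0$ and
$$
Mg_j^k\le\lambda f_W^{1/2}s_j, \tag{17}
$$
and let $j_*=j_0$ if there is none. Since $s_j$ is decreasing on $j\le0$, (17) holds for all $j_0<j\le j_*$, and $s_{j_*}\ge\varepsilon_n$. We claim that
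$$
\sup_{h\le g_{j_*}}|b(x;h)|\le Cs_{j_*},\qquad s_{j_*}^2\le C\varepsilon_n^2\Phi_n(x). \tag{18}
$$
The first bound follows from (17) if $j_*>j_0$. If $j_*=j_0$, it holds because $b$ is bounded and $\sigma_{j_0}\ge2^{-\nu/2}$.

The second bound is trivial if $j_*=0$. Otherwise (17) fails at $l=j_*+1$, so that
$$
2^{|l|(k+\nu/2)}(1+|l|)^{1/2}\le CM .
$$
Together with $|l|\le\log_2n$, this gives $1+|l|\le C\log\{e+\min(M,n)\}$. Raising the displayed inequality to the power $p$, and using $p(k+\nu/2)=\nu$ and $1-p/2=\gamma$, we obtain
$$
s_{j_*}^2/\varepsilon_n^2\le C2^{|l|\nu}(1+|l|)\le CM^p(1+|l|)^\gamma .
$$
This proves (18).

*Early stopping.* Let $i=\min(\hat\jmath,j_*)$. If $i=l<j_*$, then $T_{l+1}>\hat\ell_{l+1}\ge|l|$. On $\Omega(x)$, (17) and (6) with the constant polynomial $Q=f(x)$ then force $\zeta_{l+1}^2>\lambda^2|l|$. By Lemma 1(ii),
$$
E\{s_i^81_{\Omega(x)}\}\le s_{j_*}^8+\varepsilon_n^8\sum_{l<0}2^{4\nu|l|}(1+|l|)^42^{-5\nu|l|}\le Cs_{j_*}^8 .
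$$
By (16), the variable $\Gamma=(s_i+\sum_{j\ge i}\sigma_j\zeta_j)1_{\Omega(x)}$ satisfies $\|\Gamma\|_{P,6}\le Cs_{j_*}$.

*The noise at $\tilde h$.* Now let $l$ be the smallest index with $\tilde h\le g_l$, so that $\tilde h\in\mathcal I_l$. We claim that $\sigma_l\le C\Gamma$ on $\Omega(x)$. This is clear if $l\ge i$. If $l<i$, then $j_*>j_0$ and $\tilde h<\min(g_{\hat\jmath},g_{j_*})$. Hence (7), (4) and (17) give
$$
\sigma_l\le C\hat b(x;\tilde h)\le C(\tilde h/g_{\hat\jmath})^k[\hat P_{\hat\jmath}-f(x)]_{\hat\jmath}\le C(M\tilde h^k+\sigma_{\hat\jmath}\zeta_{\hat\jmath})\le C\Gamma .
$$
So on $\Omega(x)$ we have $|\xi(x;\tilde h)|\le C\Gamma'$, where $\Gamma'=\sum_j\sigma_j\zeta_j1\{\sigma_j\le C\Gamma\}$. By (16), $\|\Gamma'\|_{P,4}\le Cs_{j_*}$.

*Conclusion.* On $\Omega(x)$, apply Lemma 3 with this $i$ and $Q=f(x)$, noting that $e_i(Q)\le Cs_{j_*}\le Cs_i$ by (18). If $\tilde h\le g_i$, bound the bias at $\tilde h$ by (18) and the noise by $C\Gamma'$. In all cases,
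$$
|\hat A-f(x)|+|\hat f(x;\tilde h)-f(x)|\le C(\Gamma+\Gamma'+\varepsilon_nH_i).
$$
Here $H_i\le H_{j_0}$, and also $\varepsilon_nH_i\le C\sigma_i(\log n)^{1/2}\le C\Gamma(\log n)^{1/2}$.

Off $\Omega(x)$, the quantities $|\hat A|$, $|\hat f(x;\tilde h)|$ and $|\xi(x;\tilde h)|$ are at most $Cn$ by Lemma 1(i). The variable
$$
Y(x)=C\big(\Gamma+\Gamma'+n1_{\Omega(x)^c}\big)
$$
therefore has all the required properties, by (18) and the exponential bound on $P\{\Omega(x)^c\}$. □
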